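# Keyless Stealth: Dichotomy, Rigidity and Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter without a secret key must make an eavesdropper's channel output nearly i.i.d., as measured by unnormalized divergence. For discrete memoryless wire-tap channels and a cover distribution of full support, a single-letter test separates two regimes. In the first, effective secrecy is possible at a positive rate. In the second, stealthy codes are rigid, provided that some receiver symbol is reachable from all inputs and the eavesdropper's channel has full row rank. Rigidity means that, for a fixed number of messages and uniformly in the blocklength, the joint distribution of message and receiver output approaches that of a code whose input is exactly i.i.d. Stealth communication then reduces to non-interactive simulation. For binary symmetric channels with a uniform cover, the least bit error probability jumps from zero to exactly the receiver's crossover probability once the eavesdropper's channel is as good as the receiver's. This holds even for one bit sent with arbitrarily many channel uses. Rigidity and an exact error floor are also proved for Gaussian channels with a Gaussian cover when the eavesdropper has no more noise than the receiver.

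## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined how fast one can communicate while hiding the content of a message. Hou and Kramer [3] added *stealth*, which requires
$$D(P_{Z^n}\|Q_Z^n)\le \xi \tag{1}$$
where $Q_Z^n$ is what the eavesdropper sees when the transmitter sends meaningless i.i.d. symbols, called the *cover*. They showed that stealth costs no rate when added to secrecy, if the cover may be chosen freely.

Their codes need a receiver with some advantage over the eavesdropper, and so do the keyless codes in [4], [5]. Without an advantage, secrecy is impossible. But stealth alone asks for less, and the eavesdropper is allowed to learn the message. How well can one still communicate?

Rate arguments do not settle this. If both channels are the same, then reliability asks for a rate below the mutual information and resolvability [6] asks for a rate above it, so the two bounds meet. Such bounds also say little about one bit that is protected by a randomized code of arbitrary length.

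The case $\xi=0$ is understood. Yu and Tan [7] observed that for full-rank channels it forces the input to be exactly i.i.d. The message is then a label attached to an i.i.d. sequence, and the receiver guesses the label from a noisy copy. This is the problem of *non-interactive simulation* [8], [9]. For $\xi>0$ the argument fails, since a small codebook can have a nearly i.i.d. output.

The main contribution of this work is to show that the conclusion survives. Suppose that the cover has full support and permits no positive effective secrecy rate. Assume also that some receiver symbol is reachable from all inputs, and that the eavesdropper's channel has full row rank. Then, for a fixed number of messages, every code with small $\xi$ acts on the receiver almost like a code with an exactly i.i.d. input. How small $\xi$ must be does not depend on $n$.

For example, consider binary symmetric channels (BSCs) with a uniform cover. Let the receiver's crossover probability be $p\in(0,1/2)$ and let the eavesdropper's be at most $p$. Then every uniform message bit of every code satisfying (1) has error probability at least
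$$p-C\xi^{1/8} \tag{2}$$
where $C$ depends only on $p$. Sending the bit once, uncoded, achieves $p$ with $\xi=0$.

Section II describes the model. Section III gives the main results and their proofs. Section IV derives consequences for the tests of the receiver and the eavesdropper. Section V compares with earlier work.

## II. Preliminaries

### A. Notation

Alphabets are finite except in Section III-C, and logarithms are natural. We write $\mathrm{TV}(P,Q)=\frac12\sum_a|P(a)-Q(a)|$. A channel $W$ is a matrix with rows $W(\cdot|x)$, and $W^n$ is its memoryless extension. It maps an input distribution $P$ to $PW$, and a function $g$ of the output to $Wg(x)=\sum_yW(y|x)g(y)$. For a matrix or a single-letter function, $|\cdot|_\infty$ is the largest modulus of an entry.

A function of $n$ symbols has *degree* at most $d$ if it is a sum of functions of at most $d$ symbols each. Given a product distribution $Q^n$, we write $\|g\|$ for the $L^2(Q^n)$ norm. The orthogonal projection of $g$ onto the functions of degree at most $d$ is $g^{\le d}$, and $g^{>d}=g-g^{\le d}$.

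We use two facts from [10, Chs. 8 and 10]. First, $g$ is an orthogonal sum of components $g_{\mathcal S}$, $\mathcal S\subseteq\{1,\dots,n\}$. Each $g_{\mathcal S}$ depends only on the symbols in $\mathcal S$ and has mean zero in each of them, and $g^{\le d}=\sum_{|\mathcal S|\le d}g_{\mathcal S}$. Second, if the symbols are independent and all their nonzero probabilities are at least $a$, then every $f$ of degree at most $d$ satisfies
$$\mathrm E f^4\le (9/a)^d(\mathrm E f^2)^2. \tag{3}$$

For nonnegative measures $\nu,\nu'$, the Cauchy–Schwarz inequality gives
$$\Big|\sum(\nu-\nu')f\Big|^2\le \sum(\nu+\nu')f^2\cdot\sum|\nu-\nu'|. \tag{4}$$

The letters $C,c$ denote positive constants that depend only on the single-letter channels and the cover. They may change from line to line. The constants $C_d,c_d$ may also depend on $d$. No constant depends on $n$ or on the code.

### B. Wire-Tap Channel

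We keep the names used in [3]. Joey sends $X^n$ over a memoryless channel. Chandler receives $Y^n$ through $W_Y^n$, and the eavesdropper Ross receives $Z^n$ through $W_Z^n$. There is no key and no feedback.

Fix a cover $Q_X$ with $Q_X(x)>0$ for all $x$. Put $Q_Y=Q_XW_Y$ and $Q_Z=Q_XW_Z$, and delete output symbols of probability zero.

A *code* is any joint distribution of a finite message $M$ and the input $X^n$. The encoder may thus be randomized, and $M$ need not be uniform. We write $\mu=P_{X^n}$. Expectations under the code are denoted by $\mathrm E_P$, and those under the i.i.d. cover by $\mathrm E_Q$.

A *labeling code* is a code with $\mu=Q_X^n$. It is specified by a channel $\lambda(m|x^n)$ that attaches a label to an i.i.d. sequence. Joey draws $X^n$ from its conditional distribution given that the label equals his message. Labeling codes satisfy (1) with $\xi=0$.

Let $C_S(Q_X)$ be the effective secrecy capacity for this cover. It is the supremum of the rates of uniform messages for which both the error probability and $D(P_{MZ^n}\|P_MQ_Z^n)$ can be made to vanish. Define
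$$\Delta=\max_P\big[D(PW_Y\|Q_Y)-D(PW_Z\|Q_Z)\big] \tag{5}$$
where $P$ ranges over single-letter input distributions. The choice $P=Q_X$ shows that $\Delta\ge0$. By data processing, $\Delta=0$ if $W_Y$ is a degraded version of $W_Z$.

Call an output symbol *common* if it has positive probability under every input. We use two assumptions.

- **(A1)** $W_Y$ has a common symbol $e$. We put $w=\min_xW_Y(e|x)>0$.
- **(A2)** The rows of $W_Z$ are linearly independent.

For binary inputs, (A1) holds unless Chandler's channel is noiseless, and (A2) holds unless Ross's channel is useless.

Finally, $\rho$ denotes the maximal correlation of $X$ and $Y$ under the cover. That is, $\rho^2$ is the least number such that $\mathrm E_Q(W_Y\varphi)^2\le\rho^2\,\mathrm E_Q\varphi^2$ for all single-letter functions $\varphi$ with $\mathrm E_Q\varphi(Y)=0$.

## III. Main Result and Proof

**Theorem 1.**

1. If $\Delta>0$, then $C_S(Q_X)>0$. If $\Delta=0$, then $C_S(Q_X)=0$.
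2. Suppose that $\Delta=0$ and that (A1) and (A2) hold. For every $L$ and $\eta>0$ there is a $\xi>0$ with the following property. For every $n$ and every code with at most $L$ messages that satisfies (1), there is a labeling code $\widetilde P$ with the same length and message distribution such that
$$\mathrm{TV}(P_{MY^n},\widetilde P_{MY^n})\le\eta. \tag{6}$$

By (6), every decoder performs almost equally on the two codes. The next theorem is explicit, and it applies to messages of any size.

**Theorem 2.** Suppose that $\Delta=0$ and that (A1) holds. For every code that satisfies (1) and every function $B$ of the message with $|B|\le1$, we have
$$\mathrm{Var}\big(\mathrm E[B|Y^n]\big)\le r\,\mathrm{Var}(B)+C\xi^{1/8} \tag{7}$$
with $r=1-w$. If $W_Y$ has positive entries and linearly independent rows, then (7) holds with $r=\rho^2$.

The coefficient $\rho^2$ cannot be lowered. It is attained with $\xi=0$ by $n=1$, $M=X\sim Q_X$ and a suitable $B$.

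### A. Achievability

Suppose that $P$ attains $\Delta>0$. Let $V=1$ with a small probability $t$, and let $V=0$ otherwise. Draw $X$ from $P$ if $V=1$, and from $(Q_X-tP)/(1-t)$ if $V=0$. The latter is a distribution within $O(t)$ of $Q_X$, and $X$ has marginal $Q_X$. Divergence is locally quadratic, so
$$I(V;Y)-I(V;Z)=t\Delta+O(t^2)$$
which is positive for small $t$. By [3, Sec. III-A], every rate below $I(V;Y)-I(V;Z)$ is achievable with effective secrecy, where the reference distribution is the one induced by the marginal of $X$. Hence $C_S(Q_X)>0$.

If $\Delta=0$, then the labeling codes themselves show that the description in part 2 is tight.

### B. Converse

We first pass the stealth constraint from Ross to Chandler. We then show that Chandler's estimate of any bounded quantity is nearly of low degree. Finally, we show that low-degree functions cannot tell the code's input from the cover.

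**Lemma 1.** If $\Delta=0$, then every $\mu$ satisfies
$$D(\mu W_Y^n\|Q_Y^n)\le D(\mu W_Z^n\|Q_Z^n).$$

*Proof:* Put $D_i=D(P_{Y^iZ_{i+1}^n}\|Q_Y^iQ_Z^{n-i})$ and $U_i=Y^{i-1}Z_{i+1}^n$. Since $U_i-X_i-Y_iZ_i$ is a Markov chain, the chain rule gives
$$D_i-D_{i-1}=\mathrm E\big[D(P_{X_i|U_i}W_Y\|Q_Y)-D(P_{X_i|U_i}W_Z\|Q_Z)\big]\le0.$$
Now sum over $i$. ∎

Applying Lemma 1 to the input distribution of each message gives
$$I(M;Y^n)\le D(P_{MY^n}\|P_MQ_Y^n)\le D(P_{MZ^n}\|P_MQ_Z^n).$$
With Fano's inequality, this completes part 1 of Theorem 1. By Lemma 1 and Pinsker's inequality, (1) also implies
$$\mathrm{TV}(P_{Y^n},Q_Y^n)\le\delta,\qquad \mathrm{TV}(P_{Z^n},Q_Z^n)\le\delta \tag{8}$$
with $\delta=\min\{1,\sqrt{\xi/2}\}$. From here on we use only (8).

*Causal perturbations.* Lemmas 2–4 concern one channel $W$ and one positive output distribution $Q$. The input is arbitrary, subject to
$$\mathrm{TV}(\mu W^n,Q^n)\le\delta\le1.$$
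By taking limits we may assume $\delta>0$.

Call a square matrix $A$ on the output alphabet *admissible* if its rows sum to zero and its nonzero off-diagonal entries lie in the columns of common symbols. Define the scores
$$s_A(x,y)=\frac{(WA)(y|x)}{W(y|x)},\qquad \bar s_A(y)=\frac{(QA)(y)}{Q(y)}.$$
If $W(y|x)=0$, then admissibility makes the first numerator vanish, and we put $s_A(x,y)=0$. The scores have mean zero under $W(\cdot|x)$ and $Q$, respectively. Both are bounded by $C|A|_\infty$.

**Lemma 2.** Let $A_i=A_i(y^{i-1})$ be admissible matrices with $\sum_i|A_i|_\infty^2\le K$ for all $y^n$. Put
$$S=\sum_is_{A_i}(X_i,Y_i),\qquad \bar S=\sum_i\bar s_{A_i}(Y_i).$$
For every function $\psi$ of $Y^n$ with $|\psi|\le1$, we have
$$\big|\mathrm E_P[S\psi]-\mathrm E_Q[\bar S\psi]\big|\le C\sqrt{K\delta}.$$

*Proof:* Each $A_i$ is the difference of two admissible matrices with nonnegative off-diagonal entries. By linearity, and after enlarging $K$ by a constant factor, we may assume that $A_i$ itself has this form. Put $\theta=\sqrt{\delta/K}$. Then $I+\theta A_i$ is a stochastic matrix.

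Process $Y^n$ causally by passing $Y_i$ through the channel $I+\theta A_i(Y'^{\,i-1})$ to obtain $Y_i'$. The matrix depends on the *processed* past. Given $X^n$, the symbol $Y_i$ is independent of that past. Hence the conditional distribution of $Y'^n$ given $x^n$ is $W^n(y^n|x^n)\Lambda_n$, where
$$\Lambda_k=\prod_{i\le k}\big(1+\theta s_{A_i}(x_i,y_i)\big).$$
The same processing maps $Q^n$ to $Q^n\bar\Lambda_n$, where $\bar\Lambda_k$ is defined with $\bar s$ in place of $s$. The processing does not use $X^n$, so data processing gives
$$\big|\mathrm E_P[\Lambda_n\psi]-\mathrm E_Q[\bar\Lambda_n\psi]\big|\le2\delta. \tag{9}$$

Under $P$, the sequence $\Lambda_k$ is a martingale with respect to $X^nY^k$, and $\Lambda_k^2\exp(-C\theta^2\sum_{i\le k}|A_i|_\infty^2)$ is a supermartingale. Therefore
$$\mathrm E_P[\Lambda_n^2\,|\,X^n]\le \exp(C\theta^2K). \tag{10}$$
Since $\theta^2K\le1$, this gives $\mathrm E_P(\Lambda_n-1)^2\le C\theta^2K$. Moreover,
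$$\Lambda_n-1-\theta S=\theta\sum_i(\Lambda_{i-1}-1)\,s_{A_i}(X_i,Y_i).$$
The terms are orthogonal, so Doob's inequality gives
$$\mathrm E_P(\Lambda_n-1-\theta S)^2\le C\theta^2K\,\mathrm E_P\max_k(\Lambda_k-1)^2\le C\theta^4K^2.$$
The same bound holds for $\bar\Lambda_n-1-\theta\bar S$ under $Q^n$. Insert both bounds into (9) and use $|\mathrm E_P\psi-\mathrm E_Q\psi|\le2\delta$. The difference in the lemma is then at most $4\delta/\theta+C\theta K\le C\sqrt{K\delta}$. ∎

Now let $B-X^n-Y^n$ be a Markov chain with $|B|\le1$. Put $\hat b(y^n)=\mathrm E_P[B|Y^n=y^n]$, and set $\hat b=0$ where this is undefined.

**Lemma 3.** We have
$$\mathrm{Var}_P(\hat b)\le r\,\mathrm{Var}(B)+C\delta^{1/4} \tag{11}$$
in each of the following cases.

1. $W$ has a common symbol $e$, and $r=1-w$ with $w=\min_xW(e|x)$.
2. $W$ has positive entries and linearly independent rows, $Q=Q_XW$, and $r=\rho^2$.

*Proof:* If $r=0$, then the output is independent of the input and the claim is trivial. Assume $r>0$.

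*Step 1: One letter.* For each $\varphi$ with $\mathrm E_Q\varphi=0$, we construct an admissible $A$ with $|A|_\infty\le C|\varphi|_\infty$ and a function $u$ with $|u|_\infty\le C|\varphi|_\infty^2$ such that
$$\sum_yW(y|x)s_A(x,y)^2\le Wu(x)\quad\text{for all }x \tag{12}$$
$$\mathrm E_Q[\varphi^2-2\varphi\bar s_A+u]\le r\,\mathrm E_Q\varphi^2. \tag{13}$$

In case 1, put $A(y,y)=w\varphi(y)$ and $A(y,e)=-w\varphi(y)$ for $y\ne e$, and set all other entries to zero. Then $\bar s_A=w\varphi$. By Cauchy–Schwarz, the left side of (12) satisfies
$$w^2\sum_{y\ne e}W(y|x)\varphi(y)^2+\frac{w^2}{W(e|x)}\Big(\sum_{y\ne e}W(y|x)\varphi(y)\Big)^2\le\frac{w^2}{W(e|x)}\sum_{y\ne e}W(y|x)\varphi(y)^2.$$
So $u=w\varphi^2$ satisfies (12), and (13) holds with equality.

In case 2, choose $\Gamma$ with $W\Gamma=I$. Put $s(x,y)=\varphi(y)-W\varphi(x)$ and $G(x,y)=W(y|x)s(x,y)$. The matrix $A=\Gamma G$ is admissible, $s_A=s$, and $\bar s_A=\mathrm E_Q[s|Y]$. Let $u$ be the image under $\Gamma$ of the left side of (12). Then (12) holds with equality, and
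$$\mathrm E_Qu=\mathrm E_Q[\varphi\bar s_A]=\mathrm E_Q\varphi^2-\mathrm E_Q(W\varphi)^2.$$
The left side of (13) is thus $\mathrm E_Q(W\varphi)^2\le\rho^2\mathrm E_Q\varphi^2$.

*Step 2: Many letters.* Let $g$ be a function of $y^n$ with $|g|\le1$. Its martingale differences under $Q^n$ are
$$\varphi_i(y)=\mathrm E_Q[g\,|\,Y^{i-1},Y_i=y]-\mathrm E_Q[g\,|\,Y^{i-1}].$$
Put $K=\delta^{-1/2}$. Let $\varphi_i'=\varphi_i$ if $\sum_{j\le i}|\varphi_j|_\infty^2\le K$, and let $\varphi_i'=0$ otherwise. This choice depends only on $Y^{i-1}$. The stopped martingale $h=\sum_i\varphi_i'(Y_i)$ satisfies $|h|\le2$ and $\mathrm E_Qh^2\le\mathrm{Var}_Q(g)$.

We have $\mathrm E_Q\sum_j|\varphi_j|_\infty^2\le1/\min_yQ(y)$. By Markov's inequality,
$$P[h\ne g-\mathrm E_Qg]\le C/K+\delta. \tag{14}$$

Apply Step 1 to each $\varphi_i'$ to obtain $A_i$ and $u_i$, and form $S$ and $\bar S$. Then
$$\begin{aligned}
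\mathrm E_P(W^nh)^2&\overset{(a)}\le\mathrm E_P(h-S)^2\\
&\overset{(b)}\le\mathrm E_P\Big[h^2-2hS+\sum_iu_i(Y_i)\Big]\\
&\overset{(c)}\le\mathrm E_Q\Big[h^2-2h\bar S+\sum_iu_i(Y_i)\Big]+C\big(K\delta+\sqrt{K\delta}\big)\\
&\overset{(d)}\le r\,\mathrm{Var}_Q(g)+C\delta^{1/4}
\end{aligned}$$
where

- (a) uses $\mathrm E_P[S|X^n]=0$ and Jensen's inequality;
- (b) uses orthogonality of the terms of $S$, and (12) given $X^nY^{i-1}$;
- (c) uses Lemma 2 and the bounds $h^2\le4$ and $\sum_i|u_i|_\infty\le CK$;
- (d) uses orthogonality of martingale differences under $Q^n$, and (13).

Together with (14), this gives
$$\mathrm E_P(W^ng-\mathrm E_Qg)^2\le r\,\mathrm{Var}_Q(g)+C\delta^{1/4}. \tag{15}$$

*Step 3: The estimate.* Put $v=\mathrm{Var}_P(\hat b)=\mathrm{Cov}_P(B,W^n\hat b)$. We have $\mathrm{Var}_Q(\hat b)\le v+4\delta$. By Cauchy–Schwarz and (15) with $g=\hat b$,
$$v^2\le\mathrm{Var}(B)\,(rv+C\delta^{1/4}).$$
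If $v\le r\,\mathrm{Var}(B)$, we are done. Otherwise divide by $v$ and use $\mathrm{Var}(B)/v<1/r$. ∎

Lemma 3 and (8) prove Theorem 2.

*Low degree.* We next reveal a slightly corrupted copy of $Y^n$. The channel that remains is very weak, so Lemma 3 applies to it with $r$ near zero.

**Lemma 4.** In case 1 of Lemma 3, every $d\ge1$ satisfies
$$\|\hat b^{>d}\|^2\le\frac{2}{wd}+C_d\,\delta^{1/4}.$$

*Proof:* Obtain $T^n$ from $Y^n$ by replacing each symbol independently with $e$, with probability $1/d$. Put $\kappa(e)=1$ and $\kappa(y)=1/d$ for $y\ne e$.

Condition on $T^n=\tau$. If $\tau_i\ne e$, then $Y_i=\tau_i$. Given also $B$ and $X^n$, the remaining outputs are independent and are produced by the channel
$$W'(y|x)\propto W(y|x)\kappa(y).$$
Under $Q^n$ they are i.i.d. with distribution $Q'(y)\propto Q(y)\kappa(y)$. The symbol $e$ is common for $W'$, and $1-W'(e|x)\le1/(wd)$.

Let $\delta_\tau$ be the variational distance between the two conditional distributions of $Y^n$. The triangle inequality gives
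$$\mathrm E_P\,\delta_{T^n}\le\mathrm{TV}(P_{Y^nT^n},Q_{Y^nT^n})+\mathrm{TV}(P_{T^n},Q_{T^n})\le2\delta.$$
We also have $\mathrm E_P[B|Y^nT^n]=\hat b$. Lemma 3 for $(W',Q')$ therefore gives
$$\mathrm{Var}_P(\hat b\,|\,T^n=\tau)\le\frac1{wd}+C_d\,\delta_\tau^{1/4}.$$
Average over $\tau$ by using Jensen's inequality. The squared error of the predictor $\mathrm E_P[\hat b|T^n]$ (taken as zero where undefined) is at most $4$, so its mean changes by at most $4\delta$ on passing from $P$ to $Q$. Hence
$$\mathrm E_Q\,\mathrm{Var}_Q(\hat b|T^n)\le\frac1{wd}+C_d\,\delta^{1/4}. \tag{16}$$

For a single letter, we have
$$\mathrm E_Q\,\mathrm{Var}_Q(\varphi(Y)|T)=\min_a\sum_yQ(y)\kappa(y)(\varphi(y)-a)^2\ge\frac1d\mathrm{Var}_Q(\varphi).$$
So conditioning on $T$ multiplies the squared norm of a mean-zero function by at most $1-1/d$. By taking tensor products, conditioning on $T^n$ multiplies $\|\hat b_{\mathcal S}\|^2$ by at most $(1-1/d)^{|\mathcal S|}$ and keeps the components orthogonal. The left side of (16) is thus at least
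$$\big(1-(1-1/d)^{d+1}\big)\|\hat b^{>d}\|^2\ge\tfrac12\|\hat b^{>d}\|^2.\qquad∎$$

*Moments of the input.* Rare codewords can distort the moments of $\mu$. They can be removed for all low-degree functions at once.

**Lemma 5.** Assume (A2) and $\mathrm{TV}(\mu W_Z^n,Q_Z^n)\le\delta$, where $0<\delta\le1$. For every $d$ there is a measure $\nu$ with $0\le\nu\le\mu$ such that all functions $f$ of $x^n$ of degree at most $d$ satisfy
$$\Big|\sum\nu f-\mathrm E_Qf\Big|\le C_d\,\delta^{1/4}\|f\|. \tag{17}$$

*Proof:* By (A2), there is a $\Gamma$ with $W_Z\Gamma=I$. Since $W_Z1=1$, we may choose it so that $\Gamma1=1$. We have $Q_Z\Gamma=Q_X$, so $\Gamma$ preserves means. Its tensor power therefore preserves the orthogonal decomposition.

Fix $f$ of degree at most $d$ with $\|f\|\le1$, and put $\tilde f=\Gamma^{\otimes n}f$. Then $\tilde f$ has degree at most $d$, $W_Z^n\tilde f=f$, and $\|\tilde f\|\le C_d$. By (3), $\mathrm E_Q\tilde f^4\le C_d$.

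Put $K=\delta^{-1/2}$ and $\mathcal G=\{x^n:W_Z^n(\tilde f^2)(x^n)\le K\}$. For $x^n\notin\mathcal G$, apply (3) to the product distribution $W_Z^n(\cdot|x^n)$. The Paley–Zygmund inequality shows that $\tilde f^2\ge K/2$ with conditional probability at least $c_d$. Hence
$$c_d\,\mu(\mathcal G^{\mathrm c})\le P[\tilde f^2\ge K/2]\le C_d/K^2+\delta\le C_d\,\delta.$$
Let $\nu_f$ be the restriction of $\mu$ to $\mathcal G$. Then $\sum|\nu_fW_Z^n-Q_Z^n|\le C_d\delta$, and (4) gives
$$\Big|\sum\nu_ff-\mathrm E_Qf\Big|^2=\Big|\sum(\nu_fW_Z^n-Q_Z^n)\tilde f\Big|^2\le(K+C_d)\,C_d\,\delta\le C_d\,\delta^{1/2}.$$

The expression $\sum\nu f-\mathrm E_Qf$ is affine in each of $\nu$ and $f$, and both range over compact convex sets. The minimax theorem gives one $\nu$ that works for all $f$. Replacing $f$ with $-f$ gives the absolute value. ∎

In the next lemma, all objects depend on a suppressed sequence index. The blocklengths are arbitrary.

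**Lemma 6.** Assume (A1) and (A2). Consider a sequence of inputs $\mu$ that satisfy (8) with $\delta\to0$. Fix $k$ and a continuous function $\Psi$ on $[-1,1]^k$. Let $F_j=W_Y^ng_j$, where $g_1,\dots,g_k$ are any functions of $y^n$ with $|g_j|\le1$. Then
$$\mathrm E_P\Psi(F_1,\dots,F_k)-\mathrm E_Q\Psi(F_1,\dots,F_k)\to0.$$

*Proof:* Call a sequence of functions *tame* if its degrees and its norms under the cover are bounded. Products of tame sequences are tame by (3). The operator $W_Y^n$ maps tame sequences to tame sequences.

Apply Lemma 5 with a degree that grows so slowly that $C_d\delta^{1/4}\to0$. The choice $f=1$ shows that $\nu$ has mass $1-o(1)$. Replace $\mu$ with the normalization of $\nu$. This changes $\mu$ by $o(1)$ in variational distance, so it affects neither the hypothesis nor the conclusion. We may therefore assume that
$$\mathrm E_Pf-\mathrm E_Qf\to0\quad\text{for every tame }f. \tag{18}$$

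Fix $d$, and let $|g|\le1$. Applying (18) to $W_Y^n[(g^{\le d})^2]$ and using $(g^{>d})^2\le2+2(g^{\le d})^2$ gives
$$\limsup\,\mathrm E_P(g^{>d})^2\le4. \tag{19}$$
Let $B$ be a function of $X^n$ with $|B|\le1$. By (4) and (19),
$$\mathrm E_P[B\,W_Y^ng^{>d}]=\mathrm E_P[\hat b\,g^{>d}]=\mathrm E_Q[\hat b\,g^{>d}]+o(1).$$
The last expectation has modulus at most $\|\hat b^{>d}\|$. By Lemma 4,
$$\limsup\big|\mathrm E_P[B\,W_Y^ng^{>d}]\big|\le\sqrt{2/(wd)}. \tag{20}$$

We now show by induction on $k$ that, for all tame $f$ and all choices of the $g_j$,
$$\mathrm E_P[fF_1\cdots F_k]-\mathrm E_Q[fF_1\cdots F_k]\to0. \tag{21}$$
The case $k=0$ is (18). For the induction step, put $H=fF_1\cdots F_{k-1}$ and split
$$F_k=W_Y^ng_k^{\le d}+W_Y^ng_k^{>d}.$$
The first part contributes $o(1)$ to (21) by the induction hypothesis, since $f\,W_Y^ng_k^{\le d}$ is tame.

For the second part, (18) gives $\limsup\mathrm E_PH^4\le\limsup\mathrm E_Qf^4\le a^2$ for some $a$ that does not depend on $d$. Split $H$ according to whether $|H|\le K$. Use (20) on the bounded piece, and use Cauchy–Schwarz and (19) on the rest. We obtain
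$$\limsup\big|\mathrm E_P[H\,W_Y^ng_k^{>d}]\big|\le K\sqrt{2/(wd)}+2a/K.$$
The input $Q_X^n$ also satisfies (8) and (18), so the same bound holds for $\mathrm E_Q$. Letting $d\to\infty$ and then $K\to\infty$ proves (21).

Taking $f=1$ and repeating functions among the $g_j$ proves the lemma for monomials $\Psi$. The Weierstrass approximation theorem gives the general case. ∎

*Proof of Theorem 1, part 2:* Consider any sequence of codes with at most $L$ messages and $\xi\to0$. Let $P^\lambda$ be the labeling code given by $\lambda$. Let $g=(g_1,\dots,g_L)$ range over functions of $y^n$ with values in $[0,1]$, and put $F_m=W_Y^ng_m$. Then
$$\begin{aligned}
\min_\lambda\mathrm{TV}(P_{MY^n},P^\lambda_{MY^n})
&=\min_\lambda\max_g\Big\{\mathrm E_PF_M-\mathrm E_Q\sum_m\lambda(m|X^n)F_m\Big\}\\
&\overset{(a)}=\max_g\Big\{\mathrm E_PF_M-\mathrm E_Q\max_mF_m\Big\}\\
&\le\max_g\Big\{\mathrm E_P\max_mF_m-\mathrm E_Q\max_mF_m\Big\}\overset{(b)}\to0
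\end{aligned}$$
where (a) is the minimax theorem and (b) is Lemma 6 for a maximizing $g$.

The distribution of the optimal label is thus within $o(1)$ of $P_M$. Pass the label through the channel given by a maximal coupling of these two distributions. This makes its distribution exactly $P_M$ and changes it with probability $o(1)$.

If no suitable $\xi$ existed for some $L$ and $\eta$, we could choose a sequence of codes contradicting this conclusion. ∎

**Remark 1.** The proof shows that (6) follows from (A1), (A2) and (8) for small enough $\delta$. If $W_Y$ is a degraded version of $W_Z$, then a small variational distance at Ross's output therefore suffices. A key of fixed length can be included by treating message and key together as $M$.

**Remark 2.** Under the assumptions of part 2, fix the alphabets of the message and of Chandler's decision $\hat M$. The limits of $P_{M\hat M}$ as $\xi\to0$ are exactly the limits of the distributions obtained by processing $X^n$ and $Y^n$ separately, with $X^n$ i.i.d. Every impossibility result for non-interactive simulation [9] thus applies to stealth codes.

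### C. Gaussian Channels

The bounds above do not depend on $n$, so they survive a central limit argument. Let the cover be the standard Gaussian distribution $\gamma$, and normalize Chandler's channel $W$ as
$$Y=\rho X+\sqrt{1-\rho^2}\,N,\qquad \rho^2=\frac{\mathsf{snr}}{1+\mathsf{snr}}$$
with $N\sim\gamma$ and $0<\mathsf{snr}<\infty$. We impose no power constraint on the code.

**Theorem 3.** Suppose that Ross has a Gaussian channel whose signal-to-noise ratio is at least $\mathsf{snr}$. Then the conclusion of part 2 of Theorem 1 holds. The infimum of the error probability of one uniform bit, over all $n$ and all codes satisfying (1), tends to
$$\frac1\pi\arctan\frac1{\sqrt{\mathsf{snr}}} \tag{22}$$
as $\xi\to0$.

*Proof:* By data processing and Pinsker's inequality, $\mathrm{TV}(\mu W^n,\gamma^n)\le\sqrt{\xi/2}$. Fix the code, and define a channel $W_k$ on the real line as follows.

1. Round $x$ to a nearest point $[x]$ of $\{(2j-k)/\sqrt k:0\le j\le k\}$.
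2. Send a uniformly chosen string in $\{\pm1\}^k$ with sum $\sqrt k[x]$ over a BSC with crossover probability $(1-\rho)/2$.
3. Add an independent uniform variable on $(-1,1)$ to the sum of the outputs, and divide by $\sqrt k$.

Let $\gamma_k$ be the distribution that step 3 produces from $k$ independent uniform signs.

For a sum $\Sigma$ of independent Bernoulli variables with total variance $\sigma^2\to\infty$, the local limit theorem [11] says that $\sigma\Pr[\Sigma=j]$ differs from the standard Gaussian density at $(j-\mathrm E\Sigma)/\sigma$ by $o(1)$, uniformly in $j$. With Scheffé's lemma, this gives $\gamma_k\to\gamma$ and $W_k(\cdot|x)\to W(\cdot|x)$ in variational distance for each $x$. Since $n$ is fixed, dominated convergence shows that replacing $(W,\gamma)$ with $(W_k,\gamma_k)$ changes the joint distributions below by $o(1)$ as $k\to\infty$.

Our code now defines a binary code of length $nk$. Given the $n$ block sums, its output is uniform, as it is under the uniform cover. The dither in step 3 can be removed by rounding. So the distance of the binary output from uniform equals $\mathrm{TV}(\mu W_k^n,\gamma_k^n)\le\sqrt{\xi/2}+o(1)$.

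Apply Remark 1 with both channels equal to this BSC. For $\xi$ small enough in terms of $L,\eta,\rho$, and for all large $k$, we obtain a binary labeling code within distance $\eta/3$. The output sums depend on the input only through the input sums. We may therefore generate the label from the input sums without changing its joint distribution with the output sums.

Use this label as a randomized function of $([X_1],\dots,[X_n])$ with $X^n\sim\gamma^n$. The result is a Gaussian labeling code within distance $\eta/3+o(1)$. Correcting the message distribution as before proves (6).

For (22), we use Borell's theorem [12]. It says that, for a standard Gaussian input and sets of given Gaussian measures, $\Pr[X^n\in\mathcal A,Y^n\in\mathcal B]$ is largest for parallel half-spaces. For a fixed decoder, the best uniform binary label is the indicator of a set of measure $1/2$. So no labeling code beats the label $\mathrm{sign}(X_1)$ with a threshold decoder on $Y_1$. The best threshold is zero, and its error probability is $\arccos(\rho)/\pi$, which equals (22). This code has $\xi=0$, and (6) gives the converse. ∎

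### D. Broadcast Channels with Confidential Messages

Theorem 2 of [3], whose proof is omitted there, states that effective secrecy leaves the capacity region of [2] unchanged. In that model Ross must also decode a common message. Our bounds show that the statement needs modification.

Suppose that $W_Z$ has positive entries, and fix any i.i.d. reference distribution. It must be positive for the divergence to be finite. A uniform common message with at least two values has a function $B\in\{\pm1\}$ with $\mathrm{Var}(B)\ge8/9$. Reliable decoding by Ross makes $\mathrm{Var}(B)-\mathrm{Var}(\mathrm E[B|Z^n])$ vanish. This contradicts case 1 of Lemma 3 for $W=W_Z$ as $\xi\to0$. The common rate must therefore be zero, whereas the region in [2] permits positive common rates, for example for two identical BSCs of positive capacity.

### E. Choice of Security Measures

Stealth does not imply strong secrecy [3, Example 2]. However, Lemma 4 shows that stealth and a local condition together hide every single predicate of the message, however long the message is.

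**Corollary 1.** Suppose that some symbol has probability at least $w_Z>0$ under every row of $W_Z$. Consider a code that satisfies (1) and for which, given any message, any $2d$ input symbols are i.i.d. according to $Q_X$. Then every function $B$ of the message with $|B|\le1$ satisfies
$$\mathrm{Var}\big(\mathrm E[B|Z^n]\big)\le\frac2{w_Zd}+C_d\,\xi^{1/8}.$$

*Proof:* Let $\hat b=\mathrm E_P[B|Z^n]$, $f=\hat b^{\le d}-\mathrm E_Q\hat b$ and $\delta=\mathrm{TV}(P_{Z^n},Q_Z^n)$. Both $f$ and $f^2$ have degree at most $2d$. Hence $\mathrm E_P[f|M]=0$ and $\mathrm E_Pf^2=\|f\|^2\le1$. It follows that $\mathrm E_P[\hat bf]=\mathrm E_P[Bf]=0$, and (4) gives $\|f\|^2=\mathrm E_Q[\hat bf]\le2\sqrt\delta$. Finally, $\mathrm{Var}_P(\hat b)\le\|f\|^2+\|\hat b^{>d}\|^2+4\delta$. Apply Lemma 4 and Pinsker's inequality. ∎

Three examples show the role of the hypotheses in Theorem 1. In the first two, $Y=Z$ is the output of a BSC with crossover probability $p\in(0,1/2)$ and capacity $C_0$, and the cover is uniform.

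**Example 1.** The divergence cannot be normalized. A deterministic code has $D(P_{Z^n}\|Q_Z^n)=nC_0-I(M;Y^n)$. For capacity-achieving codes this is $o(n)$, while the error probability vanishes.

**Example 2.** The choice of $\xi$ must depend on $L$. Take a rate $R$ with $C_0<R<C_0/(1-2p)^2$. By resolvability [3], there are deterministic codes of rate $R$ with $\xi\to0$, so that $I(M;Y^n)=nC_0-o(1)$. Every labeling code has $I(M;Y^n)\le(1-2p)^2I(M;X^n)\le(1-2p)^2nR$ by the strong data processing inequality [13]. By continuity of entropy, the distance in (6) cannot vanish.

**Example 3.** Assumption (A2) cannot be dropped. Let the input be a pair of bits, with uniform cover. The output $Y=Z$ consists of a uniform index and the indexed bit after a BSC with crossover probability $p\in(0,1/2)$. Setting both bits equal to a uniform message bit gives $\xi=0$ and correlation $1-2p$. Labeling codes achieve at most $\rho=(1-2p)/\sqrt2$, because maximal correlation does not grow under i.i.d. repetition [8].

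## IV. Hypothesis Testing

Consider first Chandler's test for a uniform message bit $B\in\{\pm1\}$. His least error probability is $(1-\mathrm E_P|\hat b|)/2$, and $\mathrm E_P|\hat b|\le\sqrt{\mathrm{Var}_P(\hat b)}$. Under the assumptions of Theorem 2, we thus have
$$\Pr[\hat B\ne B]\ge\frac{1-\sqrt r}2-C\xi^{1/8}. \tag{23}$$
Combining this with part 1 of Theorem 1 gives the following.

**Corollary 2.** Assume (A1). One uniform bit can be sent with vanishing error probability and vanishing $\xi$ if and only if effective secrecy is possible at a positive rate with the same cover.

Now let Chandler and Ross have BSCs with crossover probabilities $p\in(0,1/2)$ and $p'\in[0,1/2]$, and let the cover be uniform. If $p'>p$, then a point mass in (5) gives $\Delta>0$. If $p'\le p$, then $\Delta=0$, and (23) with $\sqrt r=\rho=1-2p$ is (2). Hence
$$\lim_{\xi\to0}\;\inf\Pr[\hat B\ne B]=\begin{cases}0,&p'>p\\ p,&p'\le p\end{cases}$$
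where the infimum is over all blocklengths and all codes satisfying (1). In the second case, uncoded transmission attains the limit for $n$ message bits at once.

Consider next Ross's test between $Q_Z^n$ and $P_{Z^n}$, with false alarm probability $\alpha$ and mis-detection probability $\beta$. If $\Delta>0$, there are reliable codes with $\alpha+\beta\to1$ for all tests. For positive degraded channels, reliable codes with many messages lie at the other extreme.

**Theorem 4.** Suppose that $W_Y$ has positive entries and is a degraded version of $W_Z$. For every $n$ and every code with $L$ equally likely messages and error probability $\epsilon$, Ross has a test with
$$\alpha+\beta\le\frac1L+C\epsilon^c.$$

*Proof:* Ross simulates $Y^n$. Write $W=W_Y$ and $Q=Q_Y$. For a measure $\nu$ on the inputs, put $\Omega(\nu)=\sum\min\{\nu W^n,Q^n\}$. The best test based on $Y^n$ has $\alpha+\beta=\Omega(\mu)$, and $\Omega$ is subadditive.

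We claim that $\Omega(\nu)\le C\epsilon^c$ whenever $\nu$ has mass at most one and some set $\mathcal A$ satisfies $Q^n(\mathcal A)\ge1/3$ and $\nu W^n(\mathcal A)\le\epsilon$.

Let $q_i$ be the conditional distribution of $Y_i$ given $y^{i-1}$ under $Q^n(\cdot|\mathcal A)$, with $q_i=Q$ where this is undefined. Put $a_i=\mathrm{TV}(q_i,Q)$. A maximal coupling gives a stochastic matrix $I+A_i$ that maps $Q$ to $q_i$, with $|A_i|_\infty\le Ca_i$. Use the causal processing of Lemma 2 with $\theta=1$, but replace $A_i$ with zero once $\sum_{j\le i}a_j^2>K$. The bound (10) still holds. By Cauchy–Schwarz, the processed version of $\nu W^n$ gives $\mathcal A$ mass at most $\sqrt\epsilon\exp(CK)$.

The processed version of $Q^n$ agrees with $Q^n(\cdot|\mathcal A)$ on the sequences with $\sum_ia_i^2\le K$. We have $\sum_y\sqrt{q_i(y)Q(y)}\le\exp(-a_i^2/2)$, so
$$\prod_{i\le k}\sqrt{Q(Y_i)/q_i(Y_i)}\,\exp(a_i^2/2)$$
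is a supermartingale under $Q^n(\cdot|\mathcal A)$. Its final value is $\sqrt{Q^n(\mathcal A)}\exp(\sum_ia_i^2/2)$. By Markov's inequality, the processed version of $Q^n$ gives $\mathcal A^{\mathrm c}$ mass at most $\sqrt3\exp(-K/2)$. Testing whether the processed sequence lies in $\mathcal A$ shows that
$$\Omega(\nu)\le\sqrt\epsilon\exp(CK)+\sqrt3\exp(-K/2).$$
Choosing $K$ as a small multiple of $\log(1/\epsilon)$ proves the claim.

Suppose that no decoding set has $Q^n$-probability above $2/3$. Then the messages can be split into two groups whose decoding regions each have $Q^n$-probability at least $1/3$. Apply the claim to each group's part of $\mu$, with $\mathcal A$ the region of the other group.

Otherwise one decoding set has probability above $2/3$. Its message contributes at most $1/L$ to $\Omega(\mu)$. Apply the claim to all other messages together, with this set as $\mathcal A$. ∎

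## V. Discussion

The closest earlier result is that of Yu and Tan [7]. For full-rank channels and $\xi=0$, they show that the stealth capacity equals the Gács–Körner common information of $X$ and $Y$. Theorem 1 treats the approximate constraint of [3], under which the input can be far from i.i.d. For fixed message sets it describes the whole joint distribution of message and output. Likewise, Theorems 2 and 3 extend the bounds of Witsenhausen [8] and Borell [12] from exactly i.i.d. inputs to inputs whose *output* is nearly i.i.d.

Bloch [4] and Lentner and Kramer [5] construct keyless covert and stealth codes when the receiver has the better channel. Han and Verdú [6] and Polyanskiy and Verdú [14] study the output statistics of codes whose rate approaches capacity. These works concern block errors of long messages, and they do not give the error floor of a single bit.

Causal perturbations were used by Eldan and Lee [15] for the Gaussian case of Talagrand's convolution conjecture, and then by Chen [16] and by Lu, Guo and Fang [17], who settled the Boolean case. Marsh [18] extended it to finite-state Markov semigroups. For the BSC, a score martingale given the input, of the type used in Lemma 2, appears in Shaposhnikov's proof [19, Sec. 3]. Those papers bound the tail of one smoothed density. Here such scores are compared across two nearly equal output distributions, and the comparison is repeated after conditioning on a corrupted output. Lemma 1 uses the telescoping method of [2], [3], and the coupling in Theorem 4 is in the style of Marton [20].

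Two questions remain. The proof of Theorem 1 gives no explicit dependence of $\xi$ on $L$ and $\eta$. We also do not know whether (A1) can be removed from part 2 when (A2) holds.
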